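\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\sf T}}
\newcommand{\df}{\overset{\Delta}{=}}
\allowdisplaybreaks

\begin{document}

\title{When a Graph Is More Robust than a Fusion Center:\\ Sharp Rates for Decentralized Adversarial Training}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Experiments suggest that adversarial training over a sparse graph can produce more robust models than the same training at a fusion center. We prove such an advantage in the worst case over convex Lipschitz losses, and we identify the graphs that have it. Let $K$ agents, each holding $n$ samples, run $N$ iterations of adversarial diffusion training while reusing their data. With the best constant step size, the worst-case robust excess risk of the averaged model is of order
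\[
\frac{1}{\sqrt N}+\frac{1}{\sqrt{nW}}+\Big(\frac{V}{NK}\Big)^{1/4}.
\]
Here $W$ counts the agents that a random walk visits during training, and $V$ counts the agents that a message can reach. On vertex-transitive graphs our upper and lower bounds agree up to constant factors, one of them in the radius that defines $V$. The spectral gap does not appear, and the risk is not monotone in connectivity. With one sample per agent, a fusion center and a ring both have rate $N^{-1/4}$, while a large three-dimensional grid has rate $N^{-1/2}$. The slow rate of the fusion center is caused by the adversary and disappears in clean training with smooth losses.
\end{abstract}

\begin{IEEEkeywords}
Adversarial training, robust overfitting, diffusion learning, graph topology, generalization, random walks
\end{IEEEkeywords}

\section{Introduction}

Adversarial training protects a model by fitting it to worst-case perturbations of the training samples \cite{madry}. Over several passes through the data, it tends to overfit much more than clean training does \cite{rice}. Cao, Rizk, Vlaski and Sayed \cite{cao} distributed the procedure over a graph, using the diffusion and consensus strategies \cite{sayed,nedic}, and proved convergence for streaming data. Their experiments showed something that these convergence results do not predict. The decentralized networks were more robust than both the non-cooperative and the centralized solutions, and the gain over the centralized solution was much larger than in clean training. They suggested that the topology itself contributes to robustness. This work asks whether that can be guaranteed, for which graphs, and by how much.

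The available guarantees mostly point the other way. The risk bounds for decentralized training in \cite{richards,sun,zhu22} deteriorate as the spectral gap shrinks; see \cite{wang26} for recent high-probability bounds. For smooth convex losses, the work \cite{lebars} recovers the centralized generalization bound on any graph, and gives a refined upper bound that can favor poorly connected graphs. Other works attribute the observed gains to flatter minima \cite{zhu23,cao24,johansson}. To show that one topology is better than another, one needs an upper bound for the first and a larger lower bound for the second. We are not aware of such a pair of bounds in favor of a sparse graph over a standard class of problems.

For a single learner the picture is well understood. The maximization over perturbations makes the loss non-smooth, so that gradient steps are no longer stable in the sense of \cite{hardt}. With step size $\mu$, this adds a term of order $\mu\sqrt N$ to the generalization bound \cite{bassily,xing,xiao}. The term is real for full-batch gradient descent \cite{amir,schliserman,livni}, and related lower bounds hold for general full-batch methods \cite{never} and for multi-pass stochastic gradient descent \cite{vansover}.

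A graph does not remove this instability. On a grid, as we show, each agent can overfit as badly as a fusion center. However, agents that cannot hear from each other overfit independently, and their errors cancel in the network average. The difficulty is that such agents need not be close to consensus, so the usual analysis, which first bounds the distance of each agent to the centroid, does not give the sharp rate. We control instead the disagreement between neighbors, and we linearize all local risks at a single point that depends weakly on the data.

Our proofs use several known ideas. The propagation of a change in one sample through the powers of the combination matrix follows \cite{richards,lebars}, and our second-moment estimate uses the resampling device of \cite{bousquet,feldmanvondrak}. The quantity $W$ is a relative of the effective number of neighbors of \cite{vogels}. Aggregation is known to help robust learning of VC classes \cite{montasser,hanneke}; there the training sets are chosen by the designer, whereas here the graph dictates them. Our lower bound combines the steps along fresh directions of \cite{amir}, the codes of \cite{feldman}, the storage of the sample in the iterate from \cite{schliserman,livni}, and the election of local leaders by their labels as in \cite{linial}.

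This work makes three contributions.

(1) We bound the robust excess risk of the network average for any symmetric combination matrix, allowing mini-batches and local iterations between communication rounds (Theorem \ref{th:up}). The bound involves neither the dimension nor the spectral gap.

(2) We prove a matching lower bound on vertex-transitive graphs, with smooth losses in polynomial dimension (Theorem \ref{th:low}). The main tool is that diffusion on a convex adversarial loss can be made to execute a distributed program.

(3) We deduce which graphs help (Corollaries \ref{co:rate} and \ref{co:tori}). On a large graph with one sample per agent, the rate $N^{-1/2}$ is attained exactly when the random walk is transient. Every graph of small diameter, including the fusion center, is limited to $N^{-1/4}$.

These are worst-case results for convex losses, and they compare topologies under the same algorithm. They do not account for the particular experiments in \cite{cao}, which use neural networks on small graphs.

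\section{Foundations and Approach}

\subsection{Problem formulation}

A sample $z=(x,y,\mathcal D)$ consists of a feature vector, a label, and a compact set $\mathcal D$ of admissible perturbations, such as an $\ell_p$ ball of radius $\epsilon$. For a model $w\in\mathbb R^M$ and a loss $Q$, the adversarial loss and the robust risk are
\begin{equation}\label{eq:f}
f(w;z)\df\max_{\delta\in\mathcal D}Q(w;x+\delta,y),\qquad J(w)\df\E f(w;z).
\end{equation}
Agent $k\in\{1,\dots,K\}$ holds samples $z_{k,1},\dots,z_{k,n}$. All $nK$ samples are independent and identically distributed. The empirical risk of agent $k$ is
\begin{equation}
\widehat J_k(w)\df\frac1n\sum_{j=1}^n f(w;z_{k,j}).
\end{equation}

\begin{assumption}\label{as:loss}
(\textbf{Convex losses}) The loss $Q$ is continuous, and it is convex and differentiable in $w$ with $\|\nabla_wQ\|\le G$. The risk $J$ is finite and has a minimizer $w^\star$ with $\|w^\star\|\le R$. \hfill$\square$
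\end{assumption}

It follows that $f(\cdot;z)$ is convex and $G$-Lipschitz. The gradient of $Q$ at any maximizer in \eqref{eq:f} is a subgradient of $f(\cdot;z)$. We denote it by $g(w;z)$, where ties are broken by any measurable rule that depends on $(w,z)$.

The upper bounds use only these properties of $f$. They therefore also cover agents that draw their data distributions and attack models independently from a common law. It suffices to regard everything that an agent holds as one sample and to set $n=1$.

\subsection{The algorithm and two graph parameters}

\begin{assumption}\label{as:A}
(\textbf{Combination matrix}) The matrix $A=[a_{\ell k}]$ is symmetric and doubly stochastic, with a positive diagonal. \hfill$\square$
\end{assumption}

The agents communicate once every $H$ iterations, for a total of $T$ rounds and $N=HT$ iterations. Let $A_i=A$ if $H$ divides $i$, and $A_i=I$ otherwise. At iteration $i$, agent $k$ draws a uniformly random set $\mathcal B_{k,i}$ of $B$ of its $n$ samples, independently of everything else. Starting from $w_{k,0}=0$, it computes
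\begin{subequations}\label{eq:adt}
\begin{align}
\phi_{k,i}&=w_{k,i-1}-\frac{\mu}{B}\sum_{z\in\mathcal B_{k,i}}g(w_{k,i-1};z),\label{eq:adapt}\\
w_{k,i}&=\sum_{\ell=1}^K[A_i]_{\ell k}\,\phi_{\ell,i}.\label{eq:combine}
\end{align}
\end{subequations}
For $H=1$, this is the adversarial diffusion training algorithm of \cite{cao}, run with exact attacks on fixed datasets. The choice $A=\frac1K\one\one\tp$ gives the fusion center, and $A=I$ gives non-cooperative training. The output of agent $k$ and the output of the network are
\begin{equation}
\bar w_k\df\frac1N\sum_{i=0}^{N-1}w_{k,i},\qquad \widehat w\df\frac1K\sum_{k=1}^K\bar w_k.
\end{equation}
The network average is formed once, after training has ended. We write $\mathcal E(\mu)$ for the supremum of $\E J(\widehat w)-J(w^\star)$ over all problems that satisfy Assumption \ref{as:loss}, in all dimensions.

Let $\mathcal N_k(r)$ be the set of agents within $r$ hops of agent $k$. The graph enters our results through
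\begin{equation}\label{eq:VW}
V(r)\df\max_k|\mathcal N_k(r)|,\qquad \frac1W\df\frac1{TK}\sum_{t=0}^{T-1}\mathrm{Tr}(A^{2t}).
\end{equation}
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:return}
[A^{2t}]_{kk}=\sum_\ell[A^t]_{\ell k}^2\ge\frac1{V(t)},
\end{equation}
so that $1\le W\le V(T)$. We call the graph \emph{homogeneous} if $|\mathcal N_k(r)|$ and $[A^{2t}]_{kk}$ do not depend on $k$. Every vertex-transitive weighted graph is homogeneous. On a homogeneous graph, a random walk of $T-1$ steps with transition matrix $A$ visits between $W/2$ and $3W$ distinct agents on average (see Appendix \ref{ap:low}).

\section{Analysis in convex environments}

\subsection{Upper bound on the robust risk}

A symbol without an agent index denotes the block vector formed from all agents, as in $w_i=\mathrm{col}\{w_{k,i}\}$ and $\bar w=\mathrm{col}\{\bar w_k\}$. Matrices of size $K\times K$ act on the agent index. For random block vectors $x,x'$ and a positive semidefinite matrix $\Sigma$, let
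\begin{equation}
\langle x,x'\rangle\df\frac1K\sum_k\E\,x_k\tp x_k',\quad |x|^2\df\langle x,x\rangle,\quad |x|_\Sigma^2\df\langle x,\Sigma x\rangle,\quad F(x)\df\frac1K\sum_k\E\widehat J_k(x_k).
\end{equation}
We also introduce
\begin{equation}
P\df H\sum_{t=0}^{T-1}A^{2t},\qquad E_0\df\frac{R^2}{\mu N}+\mu G^2\Big(1+\frac N{nW}\Big).
\end{equation}
The matrix $P$ has non-negative entries and row sums $N$, and it satisfies
\begin{equation}\label{eq:P}
\frac{\mathrm{Tr}(P)}K=\frac NW,\qquad HI\preceq P\preceq NI,\qquad P^{-1}\preceq\frac1H(I-A^2)+\frac1NI.
\end{equation}
The last inequality holds because $(1-\lambda+1/T)\sum_{t<T}\lambda^t\ge(1-\lambda^T)+\lambda^T=1$ for $\lambda\in[0,1]$.

The first lemma shows that the training risk is small and that the models vary slowly over the graph. Its proof is in Appendix \ref{ap:energy}.

\begin{lemma}\label{le:energy}
(\textbf{Training risk and local disagreement}) Under Assumptions \ref{as:loss} and \ref{as:A},
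\begin{equation}
F(\bar w)-J(w^\star)\le\frac{E_0}2,\qquad |\bar w-\one\otimes\widehat w|_{P^{-1}}^2\le160\,\mu E_0.
\end{equation}
\hfill$\square$
\end{lemma}

To isolate the instability, we use a companion sequence $v_{k,i}$. It starts from zero and follows \eqref{eq:adt}, with \eqref{eq:adapt} replaced by the proximal step
\begin{equation}\label{eq:prox}
v^+_{k,i}=\mathop{\mathrm{argmin}}_v\Big\{\widehat J_k(v)+\frac1{2\mu}\|v-v_{k,i-1}\|^2\Big\}.
\end{equation}
Define $\bar v_k$ and $\widehat v$ in the same way as $\bar w_k$ and $\widehat w$. The next lemma, proved in Appendix \ref{ap:comp}, states that the companion is stable and that the random part of the remainder averages out over the graph.

\begin{lemma}\label{le:comp}
(\textbf{Stable companion}) Under Assumptions \ref{as:loss} and \ref{as:A}, replacing one sample of agent $k$ changes $\bar v_k$ by at most $4\mu GP_{kk}/n$, and changes $\widehat v$ by at most $2\mu GN/(nK)$. Moreover,
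\begin{equation}\label{eq:comp}
|\bar w-\bar v|^2\le\mu^2G^2N,\qquad
\E\big\|\widehat w-\widehat v-\E(\widehat w-\widehat v)\big\|^2\le\mu^2G^2N\,\frac{V(2T)}K.
\end{equation}
\hfill$\square$
\end{lemma}

The third lemma passes from the local training risks to the robust risk of the average. It does not require the local models to be stable or close to consensus. Its proof is in Appendix \ref{ap:dec}.

\begin{lemma}\label{le:dec}
(\textbf{Generalization of the average}) Let $u$ be a function of the data that changes by at most $\beta$ when one sample is replaced. Under Assumptions \ref{as:loss} and \ref{as:A}, for every $\gamma>0$,
\begin{equation}\label{eq:dec}
\E J(\widehat w)\le F(\bar w)+2G\,\E\|\widehat w-u\|+\frac{|\bar w-\one\otimes\widehat w|^2_{P^{-1}}}{4\mu}
+\frac{2\mu G^2N}{nW}+G\beta+\frac{\gamma G^2}2+\frac{16\mu N\beta^2}{\gamma^2}.
\end{equation}
\hfill$\square$
\end{lemma}

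The three lemmas give the upper bound, which is proved in Appendix \ref{ap:up}.

\begin{theorem}\label{th:up}
(\textbf{Robust excess risk on any graph}) Let Assumptions \ref{as:loss} and \ref{as:A} hold, and let $\mu>0$.

(a) If $N\le nK$ or $V(2T)=K$, then
\begin{equation}\label{eq:up}
\mathcal E(\mu)\le110\left[\frac{R^2}{\mu N}+\mu G^2\left(1+\frac N{nW}+\sqrt{\frac{N\,V(2T)}K}\right)\right].
\end{equation}

(b) The individual agents always satisfy
\begin{equation}\label{eq:ind}
\frac1K\sum_k\E J(\bar w_k)-J(w^\star)\le5E_0+2\mu G^2\sqrt N.
\end{equation}

(c) Suppose that $\mathcal D=\{0\}$, that $\nabla_wQ$ is $L$-Lipschitz in $w$, and that $\mu\le2/L$ and $B=n$. Then \eqref{eq:ind} holds without its last term. \hfill$\square$
\end{theorem}

The condition in (a) is automatic for a connected graph with $H=1$, since $N>nK$ then implies that $T$ exceeds the diameter.

\subsection{Lower bound on the robust risk}

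We now show that every term in \eqref{eq:up} is necessary. First, smoothness of $Q$ gives no protection, because the adversary can turn a smooth loss into any convex Lipschitz function. The next two lemmas are proved in Appendix \ref{ap:prog}.

\begin{lemma}\label{le:real}
(\textbf{Realization by smooth losses}) Let $\varphi(\cdot;y)$ be convex and $G$-Lipschitz for each label $y$ in a finite set, and let $L\epsilon\ge G$. There is a loss $Q$, convex in $w$ with $\|\nabla_wQ\|\le G$, such that $\nabla_wQ$ and $\nabla_xQ$ are $L$-Lipschitz in $w$ and in $x$, and
\[
\max_{\|\delta\|\le\epsilon}Q(w;\delta,y)=\varphi(w;y).
\]
\hfill$\square$
\end{lemma}

Second, a convex loss can make the agents execute a program. Let the samples take values in a finite set. Divide the coordinates into groups $1,\dots,N$, where group $i$ contains a \emph{clock} coordinate with unit vector $c_i$. A \emph{program} assigns to each iteration $i$, state $s\in\mathbb R^M$ and sample $z$ a vector $m_i(s,z)$. This vector has non-negative entries, has norm at most $\sqrt2$, and is supported on the non-clock coordinates of group $i$. For $0<\gamma<1/\mu$, the \emph{run} of the program is \eqref{eq:adt} with \eqref{eq:adapt} replaced by
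\begin{equation}\label{eq:run}
\phi_{k,i}=(1-\mu\gamma)w_{k,i-1}-\frac{\mu G}{4B}\sum_{z\in\mathcal B_{k,i}}\big(c_i+m_i(w_{k,i-1},z)\big).
\end{equation}

\begin{lemma}\label{le:prog}
(\textbf{Programming the diffusion strategy}) Fix a program and a set $\Omega$ of realizations of the samples and batches. Let $\Pi(\cdot;z)\ge0$ be convex and $G$-Lipschitz, and let it vanish on the span of the clocks. Suppose that, for every $\gamma\in(0,1/\mu)$ and every realization in $\Omega$, the run satisfies $\Pi(w_{k,i};z)=0$ whenever $i<N$ and agent $k$ holds $z$. Then, for all sufficiently small $\gamma$, there are convex $G$-Lipschitz functions $f(\cdot;z)\ge\Pi(\cdot;z)$ with two properties:
\begin{enumerate}
\item They have a common zero of norm at most $R$.
\item For every realization in $\Omega$ and every choice of subgradients, the iterates of \eqref{eq:adt} coincide with the run. \hfill$\square$
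\end{enumerate}
\end{lemma}

Our program lets the agents record their samples, elect local leaders, and move together in directions that no nearby sample penalizes. A new sample does penalize these directions. This produces the last term in the following theorem, which is proved in Appendix \ref{ap:low}.

\begin{theorem}\label{th:low}
(\textbf{Matching lower bound}) Let Assumption \ref{as:A} hold, let $T\ge16$, and suppose that $B=n$ or $BN\ge16\,n\ln(2nK)$. There is an absolute constant $c>0$ such that the following statements hold for every $\mu>0$.

(a) On a homogeneous graph,
\begin{equation}\label{eq:low}
\mathcal E(\mu)\ge c\left[\min\Big\{RG,\frac{R^2}{\mu N}\Big\}+\mu G^2\left(1+\frac N{nW}+\sqrt{\frac{N\,V(T/8)}K}\right)\right].
\end{equation}

(b) On any graph, \eqref{eq:low} holds with the term $N/(nW)$ removed and with $\min_k|\mathcal N_k(T/8)|$ in place of $V(T/8)$.

(c) On any graph and for each agent $k$, there is a problem satisfying Assumption \ref{as:loss} for which
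\begin{equation}
\E J(\bar w_k)-J(w^\star)\ge c\left[\min\Big\{RG,\frac{R^2}{\mu N}\Big\}+\mu G^2\sqrt N\,\frac{|\mathcal N_k(T/8)|}{|\mathcal N_k(T/2)|}\right].
\end{equation}
For any $L,\epsilon>0$ with $L\epsilon\ge G$, these bounds are attained by losses as in Lemma \ref{le:real}, with $\ell_2$ attacks of radius $\epsilon$, in dimension $O(N(nK)^4)$. \hfill$\square$
\end{theorem}

The condition on $B$ asks for full local batches or for a logarithmic number of epochs. Some reuse is needed, since training on fresh samples does not overfit. If $0<L\epsilon<G$, the theorem applies with $L\epsilon$ in place of $G$. The exponents below therefore hold for every fixed positive perturbation radius.

\section{Comparison of topologies}

We now optimize the step size. Define
\begin{equation}\label{eq:rho}
\rho(r)\df\frac1{\sqrt N}+\frac1{\sqrt{nW}}+\Big(\frac{V(r)}{NK}\Big)^{1/4}.
\end{equation}

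\begin{corollary}\label{co:rate}
(\textbf{Sharp rate}) On a homogeneous graph, under the conditions of Theorems \ref{th:up}(a) and \ref{th:low}, there are absolute constants $c',C'>0$ such that
\begin{equation}
c'RG\,\rho(T/8)\le\inf_{\mu>0}\mathcal E(\mu)\le C'RG\,\rho(2T).
\end{equation}
\hfill$\square$
\end{corollary}

To see this, let $Z$ be the factor that multiplies $\mu G^2$ in \eqref{eq:up} or \eqref{eq:low}. The minimum over $\mu$ of $R^2/(\mu N)+\mu G^2Z$ is $2RG\sqrt{Z/N}$. Since $Z\le3N$, the truncation at $RG$ in \eqref{eq:low} affects only the constant.

The first term in \eqref{eq:rho} is the optimization error. The second term says that the model benefits from the data of the $W$ agents that a random walk visits. The third term is the cost of coordinated overfitting, and it grows with the fraction of the network that a message can reach. Good graphs make $W$ large while keeping $V/K$ small.

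For $A=I$ we have $W=1$. For the fusion center, $1/W=1/T+(T-1)/(TK)$ and $V(r)=K$ for $r\ge1$. Now consider the lazy nearest-neighbor walk on a torus of fixed dimension $d$ and side at least $T$. Here $V(T/8)$ and $V(2T)$ are both of order $T^d$, and $[A^{2t}]_{kk}$ is of order $(1+t)^{-d/2}$ for $t<T$ by the local limit theorem \cite{lawler}. Hence $W$ is of order $\sqrt T$ for $d=1$, of order $T/\log T$ for $d=2$, and of order $T$ for $d\ge3$. Substituting into Corollary \ref{co:rate} gives the following rates.

\begin{corollary}\label{co:tori}
(\textbf{A grid beats the fusion center}) Let $n=H=1$ and $N\ge16$. Up to constants that depend only on $d$, the value of $\inf_\mu\mathcal E(\mu)/(RG)$ is given in Table \ref{tab}. \hfill$\square$
\end{corollary}

\begin{table}[h]
\centering
\caption{Worst-case robust excess risk with the best constant step size}\label{tab}
\begin{tabular}{lll}
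\toprule
Topology & Number of agents & Rate\\
\midrule
No cooperation & $K\ge N$ & $1$\\
Ring & $K\ge N$ & $N^{-1/4}$\\
Torus, $d=2$ & $K\ge N^3$ & $N^{-1/2}\sqrt{\log N}$\\
Torus, $d\ge3$ & $K\ge N^{d+1}$ & $N^{-1/2}$\\
Fusion center & $K\ge N$ & $N^{-1/4}$\\
\bottomrule
\end{tabular}
\end{table}

To reach excess risk $\eta RG$, a large three-dimensional torus thus needs on the order of $\eta^{-2}$ iterations. A fusion center needs on the order of $\eta^{-4}$, however many agents it serves. We add five remarks.

\emph{Which graphs help.} By Theorem \ref{th:low}(b), no graph of diameter at most $T/8$ improves on $N^{-1/4}$. This includes expanders with polynomially many agents, when $H=1$ and $N$ is large. In the other direction, let $n=H=1$, and take homogeneous graphs that agree on larger and larger balls with an infinite weighted graph of bounded degree. Let $p_t$ be the return probability of the walk on that graph. As $K\to\infty$, the rate becomes of order $(N^{-1}\sum_{t<N}p_{2t})^{1/2}$. This is $O(N^{-1/2})$ if and only if the walk is transient.

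\emph{The gain belongs to the group.} On a torus, the ratio of volumes in Theorem \ref{th:low}(c) is bounded below. Each individual model therefore has worst-case risk at least of order $N^{-1/4}$ for every step size, even when the average of the models attains $N^{-1/2}$.

\emph{The gain is due to the adversary.} For clean smooth losses, Theorem \ref{th:up}(c) gives the bound $5E_0$. This bound is smallest at the fusion center, which maximizes $W$. In the setting of Table \ref{tab}, the choice $\mu=R/(G\sqrt N)$ gives the fusion center the rate $N^{-1/2}$ once $N\ge(LR/G)^2$.

\emph{Local iterations reduce the required size.} Suppose that the agents communicate once per epoch, so that $B=1$ and $H=n$, and that $16\ln(2nK)\le T\le K$. The fusion center then has rate $(nT)^{-1/4}$. A ring has rate $n^{-1/2}T^{-1/4}+(nK)^{-1/4}$, which is better by a factor of order $\min\{n,K/T\}^{1/4}$. Here it suffices that the local datasets are large and that the agents greatly outnumber the epochs.

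\emph{The gain is paid for with data.} Relation \eqref{eq:return} gives $W\le16\,V(T/8)$. By \eqref{eq:low}, excess risk $\eta RG$ on a homogeneous graph then requires $nKN$ to be at least of order $\eta^{-6}$. A sparse graph converts additional data into fewer iterations, which the fusion center in \eqref{eq:adt} cannot do. A center that changes the algorithm, by polling one new sample at each iteration and never reusing it, also attains $N^{-1/2}$ for $N\le nK$.

\section{Conclusion}

We determined how the topology affects the worst-case robust risk of adversarial diffusion training with convex losses and reused data. Useful information spreads like a random walk, while overfitting can be coordinated as far as a message travels. A large graph with a transient random walk is therefore more robust than a fusion center after the same number of iterations, and a graph of small diameter has no such worst-case advantage. Directed graphs, the consensus strategy and inexact attacks are not covered here. It also remains open whether a comparable guarantee holds for neural networks.

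\appendices

\section{Proof of Lemma \ref{le:energy}}\label{ap:energy}

Given the data and the past, the batch average in \eqref{eq:adapt} has norm at most $G$, and its mean lies in $\partial\widehat J_k(w_{k,i-1})$. Hence, for any block vector $x$ determined by the data and the batches before iteration $i$,
\begin{equation}\label{eq:step}
|\phi_i-x|^2\le|w_{i-1}-x|^2-2\mu\big(F(w_{i-1})-F(x)\big)+\mu^2G^2.
\end{equation}
Let $e_i=w_i-\one\otimes w^\star$ and $\psi_i=\phi_i-\one\otimes w^\star$. Then $e_i=A_i\psi_i$, so that
\begin{equation}\label{eq:diss}
|e_i|^2=|\psi_i|^2-|\psi_i|^2_{I-A_i^2}.
\end{equation}
Summing \eqref{eq:step} with $x=\one\otimes w^\star$ and using convexity gives $F(\bar w)-J(w^\star)\le R^2/(2\mu N)+\mu G^2/2$. This proves the first claim.

For finite convex integrands, the subdifferential of the expectation is the set of expectations of measurable subgradient selections \cite{rockafellar}. Since $0\in\partial J(w^\star)$, we can choose $g^\star(z)\in\partial f(w^\star;z)$ with mean zero. Let $\xi_k=\frac1n\sum_jg^\star(z_{k,j})$. These vectors are independent and centered, so \eqref{eq:P} gives
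\begin{equation}\label{eq:xistar}
H|\xi|^2\le|\xi|_P^2\le\frac{G^2N}{nW}.
\end{equation}
By convexity, the numbers $b_i=F(w_i)-J(w^\star)-\langle\xi,e_i\rangle$ are non-negative. Define
\[
X=\sum_{i=0}^{N-1}|e_i|^2_{P^{-1}},\qquad U=R^2+\mu^2G^2N+2\mu|\xi|_P\sqrt{NX}.
\]
We have $\sum_{i<N}|\langle\xi,e_i\rangle|\le|\xi|_P\sqrt{NX}$. Summing \eqref{eq:step} and \eqref{eq:diss} therefore yields
\begin{equation}\label{eq:U}
\max_{1\le i\le N}|\psi_i|^2\le U,\qquad \sum_{t=1}^T|\psi_{tH}|^2_{I-A^2}+2\mu\sum_{i=0}^{N-1}b_i\le U.
\end{equation}

Next we bound the motion between two rounds. For $(t-1)H\le i<tH$, let $\delta_i=\max_{i<j\le tH}|\phi_j-w_i|$. For $i<l<tH$ we have $w_l=\phi_l$, and hence $F(w_i)-F(w_l)\le b_i+|\xi|\delta_i$. Summing \eqref{eq:step} with $x=w_i$ gives $\delta_i^2\le2\mu H(b_i+|\xi|\delta_i)+\mu^2G^2H$, and so
\begin{equation}\label{eq:delta}
\delta_i^2\le4\mu Hb_i+4\mu^2H^2|\xi|^2+2\mu^2G^2H.
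\end{equation}
Since $|e_i-\psi_{tH}|\le\delta_i$, relation \eqref{eq:P} implies
\[
|e_i|^2_{P^{-1}}\le\frac2H|\psi_{tH}|^2_{I-A^2}+\frac2N|\psi_{tH}|^2+\frac2H\delta_i^2.
\]
We sum over $i$ and use \eqref{eq:xistar}--\eqref{eq:delta} to get $X\le6U+8\mu^2N|\xi|_P^2+4\mu^2G^2N$. Since $12\mu|\xi|_P\sqrt{NX}\le X/2+72\mu^2N|\xi|_P^2$, it follows that
\[
X\le12R^2+20\mu^2G^2N+160\mu^2N|\xi|_P^2\le160\,\mu NE_0.
\]
By convexity, $|\bar w-\one\otimes w^\star|^2_{P^{-1}}\le X/N$. Subtracting the network average is an orthogonal projection that commutes with $P$, so it does not increase this norm. This proves the second claim. \hfill$\blacksquare$

\section{Proof of Lemma \ref{le:comp}}\label{ap:comp}

\emph{Stability.} The proximal step has the form $v^+=v-\mu h$ with $h\in\partial\widehat J_\ell(v^+)$. Use primes for the sequence obtained after one sample of agent $k$ is replaced. The subgradients of the unchanged summands are monotone. Hence $(h-h')\tp(v^+-v'^+)$ is non-negative at agents $\ell\ne k$, and is at least $-\frac{2G}n\|v^+-v'^+\|$ at agent $k$. It follows that $\|v^+-v'^+\|\le\|v-v'\|$, with an additional $2\mu G/n$ at agent $k$. The triangle inequality in \eqref{eq:combine} then gives, for $i<N$,
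\begin{equation}\label{eq:heat}
\|v_{\ell,i}-v'_{\ell,i}\|\le\frac{2\mu G}n\sum_{j=1}^i[A_i\cdots A_j]_{\ell k}\le\frac{2\mu GH}n\sum_{t=0}^{T-1}[A^t]_{\ell k}.
\end{equation}
Averaging over $i$ and $\ell$ gives the bound for $\widehat v$. For $\ell=k$, note that $[A^{2t+1}]_{kk}\le[A^{2t}]_{kk}$, because $A^{2t}(I-A)\succeq0$. The right side of \eqref{eq:heat} is therefore at most $4\mu GP_{kk}/n$.

\emph{Distance.} Consider one agent and one iteration, with $\phi=w-\mu g$ and $v^+=v-\mu h$. Expanding the squares shows that
\[
\|\phi-v^+\|^2=\|w-v\|^2-2\mu(g-h)\tp(w-v^+)+\mu^2\big(\|g\|^2-\|h\|^2\big).
\]
The conditional mean of $g$ lies in $\partial\widehat J_k(w)$, and $h\in\partial\widehat J_k(v^+)$. By monotonicity, the middle term is non-positive in expectation. Since $\|A_i\|\le1$, we obtain $|w_i-v_i|^2\le i\mu^2G^2$. The first bound in \eqref{eq:comp} follows.

\emph{Variance.} The vector $\bar w_k-\bar v_k$ depends only on the samples and batches of the agents in $\mathcal N_k(T)$. Two such vectors are independent when their agents are more than $2T$ hops apart. With $\sigma_k^2=\E\|\bar w_k-\bar v_k\|^2$, the variance of $\widehat w-\widehat v$ is thus at most
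\[
\frac1{K^2}\sum_k\sum_{\ell\in\mathcal N_k(2T)}\frac{\sigma_k^2+\sigma_\ell^2}2\le\frac{V(2T)}K\,|\bar w-\bar v|^2.
\]
\hfill$\blacksquare$

\section{Proof of Lemma \ref{le:dec}}\label{ap:dec}

Let $f^\gamma(w;z)=\min_v\{f(v;z)+\|v-w\|^2/(2\gamma)\}$ be the Moreau envelope. It is convex and $G$-Lipschitz, its gradient is $1/\gamma$-Lipschitz, and $f-\gamma G^2/2\le f^\gamma\le f$. Let $J^\gamma$ and $\widehat J_k^\gamma$ be the risks built from $f^\gamma$, and set
\[
\theta(w;z)=\nabla f^\gamma(w;z)-\nabla J^\gamma(w),\qquad \zeta_k=\frac1n\sum_j\theta(u;z_{k,j}).
\]
Convexity gives $\widehat J_k(\bar w_k)\ge\widehat J_k^\gamma(u)+\nabla\widehat J_k^\gamma(u)\tp(\bar w_k-u)$. We write $\bar w_k-u=(\bar w_k-\widehat w)+(\widehat w-u)$ and average over $k$. Since the vectors $\bar w_k-\widehat w$ sum to zero,
\begin{equation}\label{eq:lin}
F(\bar w)\ge\frac1K\sum_k\E\widehat J_k^\gamma(u)+\langle\zeta,\bar w-\one\otimes\widehat w\rangle-G\,\E\|\widehat w-u\|.
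\end{equation}

For a sample index $a=(k,j)$, let $u^a$ be the value of $u$ after $z_a$ is replaced by an independent copy. Then $u^a$ is independent of $z_a$, has the same law as $u$, and lies within $\beta$ of $u$. Therefore
\begin{equation}\label{eq:gen}
\frac1K\sum_k\E\widehat J_k^\gamma(u)\ge\E J^\gamma(u)-G\beta\ge\E J(\widehat w)-G\,\E\|\widehat w-u\|-\frac{\gamma G^2}2-G\beta.
\end{equation}

It remains to bound $|\zeta|_P$. Let $\theta_a=\theta(u^a;z_a)$ and $\widetilde\zeta_k=\frac1n\sum_j\theta_{(k,j)}$. The map $\theta(\cdot;z)$ is $2/\gamma$-Lipschitz, so $|\zeta-\widetilde\zeta|_P^2\le4N\beta^2/\gamma^2$. Also, $\E\|\theta_a\|^2\le G^2$.

For $a\ne b$, let $u^{ab}$ be the value of $u$ after both replacements. Integrating over $z_b$ shows that $\theta(u^{ab};z_a)$ is uncorrelated with both $\theta_b$ and $\theta(u^{ab};z_b)$. The same holds with $a$ and $b$ exchanged. Hence
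\[
\E\,\theta_a\tp\theta_b=\E\big(\theta_a-\theta(u^{ab};z_a)\big)\tp\big(\theta_b-\theta(u^{ab};z_b)\big)\le\frac{4\beta^2}{\gamma^2}.
\]
The entries of $P$ are non-negative and its rows sum to $N$, so $|\widetilde\zeta|_P^2\le G^2N/(nW)+4N\beta^2/\gamma^2$. Consequently,
\[
|\zeta|_P^2\le\frac{2G^2N}{nW}+\frac{16N\beta^2}{\gamma^2}.
\]
We obtain \eqref{eq:dec} from \eqref{eq:lin}, \eqref{eq:gen} and the inequality $|\langle\zeta,x\rangle|\le\mu|\zeta|_P^2+|x|^2_{P^{-1}}/(4\mu)$. \hfill$\blacksquare$

\section{Proof of Theorem \ref{th:up}}\label{ap:up}

\emph{Part (b).} The stability of $\bar v_k$ and the resampling argument used for \eqref{eq:gen} give
\[
\frac1K\sum_k\E J(\bar v_k)\le F(\bar v)+\frac{4\mu G^2N}{nW}.
\]
By \eqref{eq:comp}, replacing $\bar v$ by $\bar w$ changes each side by at most $\mu G^2\sqrt N$. Lemma \ref{le:energy} then gives \eqref{eq:ind}.

\emph{Part (c).} A gradient step of size $\mu\le2/L$ on a convex function with an $L$-Lipschitz gradient is non-expansive \cite{hardt}. Replacing one sample changes the step by at most $2\mu G/n$. Thus \eqref{eq:heat} holds for the iterates $w_{\ell,i}$ themselves, and the previous argument applies with $\bar v=\bar w$.

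\emph{Part (a).} If $V(2T)=K$, the claim follows from (b) and the convexity of $J$. Suppose that $N\le nK$, and let $Y=\sqrt{NV(2T)/K}$. We apply Lemma \ref{le:dec} with
\[
u=\widehat v+\E(\widehat w-\widehat v),\qquad\beta=\frac{2\mu GN}{nK},\qquad\gamma=\frac{\mu N}{(nK)^{2/3}}.
\]
Lemma \ref{le:comp} shows that this value of $\beta$ is valid and that $\E\|\widehat w-u\|\le\mu GY$. Together with Lemma \ref{le:energy}, this gives
\[
\E J(\widehat w)-J(w^\star)\le43E_0+2\mu G^2Y+67\,\frac{\mu G^2N}{(nK)^{2/3}}.
\]
Finally, $W\le V(2T)$ and $N\le nK$ imply
\[
\frac N{(nK)^{2/3}}=\Big(Y^2\cdot\frac N{nV(2T)}\cdot\frac N{nK}\Big)^{1/3}\le Y+\frac N{nW}.
\]
This proves \eqref{eq:up}. \hfill$\blacksquare$

\section{Proofs of Lemmas \ref{le:real} and \ref{le:prog}}\label{ap:prog}

\emph{Lemma \ref{le:real}.} Let $\varphi^{1/L}$ be the Moreau envelope of $\varphi$ with parameter $1/L$, and define
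\[
Q(w;x,y)=\varphi^{1/L}(w+x;y)-\frac L2\|x\|^2.
\]
Let $\mathrm{prox}$ denote the associated proximal map. Then
\[
\nabla_wQ=L\big(w+x-\mathrm{prox}(w+x)\big),\qquad\nabla_xQ=L\big(w-\mathrm{prox}(w+x)\big).
\]
Both $\mathrm{prox}$ and $\mathrm{id}-\mathrm{prox}$ are non-expansive, which gives the Lipschitz bounds. The envelope is convex and $G$-Lipschitz. By its definition, $Q(w;\delta,y)\le\varphi(w;y)$, with equality when $L\delta\in\partial\varphi(w;y)$. Such a $\delta$ has norm at most $G/L\le\epsilon$. \hfill$\blacksquare$

\emph{Lemma \ref{le:prog}.} Let $\mathcal S_z$ be the finite set of states $w_{k,i-1}$, $1\le i\le N$, that occur in a run from $\Omega$ at an agent that holds $z$. Such a state $s$ has non-positive entries and norm at most $\mu GN$. It vanishes on groups $i,\dots,N$, and its first $i-1$ clocks are strictly negative. Hence $s$ determines $i$, and we may define
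\[
b_{s,z}=\frac G4\big(c_i+m_i(s,z)\big),\qquad
l_{s,z}(w)=\gamma+\frac\gamma2\|s\|^2+(b_{s,z}+\gamma s)\tp(w-s),
\]
\[
f(w;z)=\max\Big\{\Pi(w;z),\ \max_{s\in\mathcal S_z}l_{s,z}(w)\Big\}.
\]
This function is convex. It is $G$-Lipschitz when $\gamma\mu N\le1/2$, because $\|b_{s,z}\|\le G/2$.

Let $s\ne s'$ belong to $\mathcal S_z$. We have $b_{s,z}\tp s=0$ and $b_{s,z}\tp s'\le0$, so that
\[
l_{s',z}(s')-l_{s,z}(s')=\frac\gamma2\|s'-s\|^2-b_{s,z}\tp s'>0.
\]
Moreover, $l_{s',z}(s')>0=\Pi(s';z)$. Thus $f(\cdot;z)$ is differentiable at $s'$, with gradient $b_{s',z}+\gamma s'$. By induction on $i$, the iterates of \eqref{eq:adt} follow \eqref{eq:run} on $\Omega$.

Finally, let $w^\star=-\frac{8\gamma}G\sum_ic_i$. Then $\Pi(w^\star;z)=0$ and $b_{s,z}\tp w^\star=-2\gamma$, so that $l_{s,z}(w^\star)\le-\gamma+\frac\gamma2\|w^\star\|^2$. For small $\gamma$ this is negative and $\|w^\star\|\le R$. Hence $f(w^\star;z)=0$ for all $z$. \hfill$\blacksquare$

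\section{Proof of Theorem \ref{th:low}}\label{ap:low}

We give one problem for each term, since the largest of the four terms is at least a quarter of their sum. By Lemma \ref{le:real}, it suffices to specify convex $G$-Lipschitz functions $f(\cdot;z)$. Homogeneity is used only in the second subsection.

\subsection{The two deterministic terms}

If $f$ does not depend on $z$, then all agents follow the same trajectory. First take $f(w)=G_0|w-R|$ on the real line, with $G_0=\min\{G,R/(2\mu N)\}$. All iterates are at most $R/2$. The excess risk of the network, and of each agent, is thus at least $\frac14\min\{RG,R^2/(\mu N)\}$.

Next take $f(w)=G|w-w^\star|$ with $w^\star=\min\{R,\mu G/8\}$. The iterates alternate between $0$ and $\mu G$, so that $\widehat w\ge\mu G/3$. Therefore
\begin{equation}\label{eq:chatter}
\mathcal E(\mu)\ge\mu G^2/5.
\end{equation}

\subsection{The random-walk term}

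Let $\mathcal R$ be the number of distinct agents that a random walk visits at times $0,\dots,T-1$. Once the walk has reached an agent $\ell$, its expected number of visits to $\ell$ within the next $2T-2$ steps, including the arrival, is at least $\sum_{t<T}[A^{2t}]_{\ell\ell}=T/W$. There are fewer than $3T$ visits up to time $3T-3$, so $\E\mathcal R\le3W$. Similarly, each arrival leads to at most $\sum_{t<T}[A^t]_{\ell\ell}\le2T/W$ expected visits up to time $T-1$, so $\E\mathcal R\ge W/2$.

Let $M=\lceil6nW\rceil$ and let $z$ be uniform on $\{1,\dots,M\}$. Write $w(j)$ for the $j$th coordinate of $w$, and take
\[
f(w;z)=\frac G2\max\{w(z),0\}-\frac G{4M}\sum_jw(j).
\]
Then $J(w)=\frac G{4M}\sum_j|w(j)|$ and $w^\star=0$.

Fix $j$, and let $y_{k,i}=w_{k,i}(j)+\mu G/2$. These numbers remain non-negative, because a step lowers a coordinate only when that coordinate is non-negative, and then by at most $\mu G/2$. At an agent that does not hold the sample value $j$, every step raises the coordinate by $\alpha=\mu G/(4M)$. Let $\chi$ be the diagonal indicator matrix of these agents. Then, entrywise,
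\[
y_i\ge A_i\chi(y_{i-1}+\alpha\one),\qquad\text{and by induction}\qquad y_i\ge i\alpha\,(A_i\chi)\cdots(A_1\chi)\one.
\]
For $i<N$, entry $k$ of the last matrix-vector product is at least the probability that a walk of $T-1$ steps from $k$ meets no holder of $j$. Averaged over the data, this probability is at least $1-3nW/M\ge1/2$. Hence $\E\widehat w(j)\ge\alpha(N-1)/4-\mu G/2$. Using $M\le7nW$, we get
\[
\mathcal E(\mu)\ge\frac{\mu G^2N}{900\,nW}-\frac{\mu G^2}8.
\]
Adding \eqref{eq:chatter} gives $\mathcal E(\mu)\ge\mu G^2N/(1800\,nW)$.

\subsection{The overfitting term}

Let $r=\lfloor T/8\rfloor$, so that $r\ge2$ and $rH\ge N/16$. Let $D=2(nK)^2$, and let $z$ be uniform on the set of labels $\{1,\dots,D\}$. Let $\Omega$ be the event that the $nK$ samples are distinct and that each of them appears in a batch during the first $rH$ iterations. The first condition has probability at least $3/4$. The second is independent of it and fails with probability at most $nK(1-B/n)^{rH}\le1/2$. Thus $\Omega$ has probability at least $3/8$.

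\emph{A code.} For each $S\subseteq\{1,\dots,D\}$, choose a non-negative unit vector $\nu_S\in\mathbb R^{16D}$ such that $\nu_S\tp\nu_{S'}\le3/4$ whenever $S\ne S'$. To construct these vectors, note that a Hamming ball of radius $2D$ contains at most a fraction $e^{-D}$ of $\{0,1\}^{8D}$, by Hoeffding's inequality. Greedy selection gives $2^D$ words at mutual distances at least $2D$. Append to each word its complement, and normalize.

\emph{The program.} Set $i_0=N-3rH+1$. There are three phases, and $m_i=0$ in all cases not listed.
\begin{enumerate}
\item \emph{Record} ($i\le rH$). Besides its clock, group $i$ has one coordinate for each label. The vector $m_i(s,z)$ is the unit vector of label $z$.
\item \emph{Announce} ($i=i_0$). Group $i_0$ has one slot $\mathbb R^D$ for each label. Let $S$ be the set of labels that have a nonzero coordinate in some recording group of $s$. The vector $m_i(s,z)$ is the indicator of $S$, divided by $\sqrt D$ and placed in slot $z$.
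\item \emph{Follow} ($i>N-rH$). Group $i$ has one slot $\mathbb R^{16D+1}$ for each label. Let $y$ be the smallest label whose slot in group $i_0$ of $s$ is nonzero, and let $S$ be the support of that slot. The vector $m_i(s,z)$ is $(\nu_S,1)$, placed in slot $y$. We say that the agent follows $y$.
\end{enumerate}
The total dimension is $O(ND^2)=O(N(nK)^4)$.

Consider a run from $\Omega$. All entries are non-positive, so no cancellation occurs. Since $A$ has a positive diagonal, a nonzero entry spreads by exactly one hop in each round. Counting rounds gives three facts.
\begin{enumerate}
\item[(i)] At least $T-4r\ge4r$ rounds separate the first two phases. The set $S_y$ announced with label $y$ therefore contains all samples held within $4r$ hops of the owner of $y$. It contains only training samples.
\item[(ii)] At each iteration of the third phase, an agent follows the smallest label announced in a ball around it. The radius of this ball is between $2r$ and $3r$.
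\item[(iii)] In a third-phase group, slot $y$ of any iterate is a non-positive multiple of $(\nu_{S_y},1)$. Up to time $N-1$, it is zero at all agents more than $3r$ hops from the owner of $y$.
\end{enumerate}

\emph{The penalty.} Let $w[i,y]$ denote slot $y$ of the third-phase group $i$, and let $[\cdot]_+$ denote the positive part. Define
\[
\Pi(w;z)=\frac G2\Bigg(\sum_{i>N-rH}\sum_y\Big[\max_{S:\,z\notin S}\big(-\nu_S,\tfrac34\big)\tp w[i,y]\Big]_+^2\Bigg)^{1/2}.
\]
This function is convex and $\frac58G$-Lipschitz, and it vanishes on the span of the clocks. If $w[i,y]=-\lambda(\nu_{S_y},1)$ with $\lambda\ge0$, then the positive part equals $0$ for $z\in S_y$ and $\lambda/4$ for $z\notin S_y$. By (i) and (iii), $\Pi(w_{k,i};z)=0$ whenever $i<N$ and agent $k$ holds $z$.

Lemma \ref{le:prog} therefore applies. We take $\gamma$ so small that $(1-\mu\gamma)^N\ge1/2$. The resulting risk has minimum value zero. A new sample differs from all training samples with probability at least $1/2$. Hence, on $\Omega$, every model with slots $w[i,y]=-\lambda_{i,y}(\nu_{S_y},1)$, $\lambda_{i,y}\ge0$, satisfies
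\begin{equation}\label{eq:pen}
J(w)\ge\frac G{16}\Big(\sum_{i,y}\lambda_{i,y}^2\Big)^{1/2}.
\end{equation}
Off $\Omega$, we use only $J\ge0$.

\emph{The network average.} Let $p_{i,y}$ be the fraction of agents that follow $y$ at iteration $i$. The combination step preserves the network average, so the coefficients of $\widehat w$ satisfy
\begin{equation}\label{eq:lambda}
\lambda_{i,y}\ge\frac{\mu G}8\cdot\frac{N-i}N\cdot p_{i,y}.
\end{equation}
Rank the agents by their smallest announced label. Each agent announces $B$ labels. Given $\Omega$, the ranking is therefore uniformly random, by exchangeability of the samples.

Let $V_0=\min_k|\mathcal N_k(r)|$ and $q=\lceil K/V_0\rceil\le2K/V_0$. Let $\vartheta$ be the fraction of agents that lie within $r$ hops of one of the first $q$ agents in the ranking. Then
\[
\E[\vartheta\mid\Omega]\ge1-(1-V_0/K)^q\ge\tfrac12.
\]
By (ii), each agent counted by $\vartheta$ follows the smallest label of one of these $q$ agents. The Cauchy--Schwarz inequality gives $\sum_yp_{i,y}^2\ge\vartheta^2/q$ at every iteration of the third phase. Since $rH\ge\max\{2,N/16\}$, there is an absolute constant $c_0>0$ such that
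\begin{equation}\label{eq:weights}
\sum_{N-rH<i\le N}\Big(\frac{N-i}N\Big)^2\ge c_0N.
\end{equation}
Combining \eqref{eq:pen}--\eqref{eq:weights}, we conclude that
\[
\E J(\widehat w)-J(w^\star)\ge\frac38\cdot\frac G{16}\cdot\frac{\mu G}8\cdot\frac12\sqrt{\frac{c_0NV_0}{2K}}.
\]
This completes the proof of (a) and (b).

\emph{An individual agent.} Fix $k$, and consider the event that the smallest label announced in $\mathcal N_k(4r)$ has its owner in $\mathcal N_k(r)$. Given $\Omega$, its probability is $|\mathcal N_k(r)|/|\mathcal N_k(4r)|$. On this event, (ii) shows that all agents in $\mathcal N_k(r)$ follow that label throughout the third phase. Only these agents contribute to the third-phase groups of $\bar w_k$. Hence \eqref{eq:lambda} holds for $\bar w_k$ with $p_{i,y}=1$ for that label. Relations \eqref{eq:pen} and \eqref{eq:weights}, together with $4r\le T/2$ and the first deterministic problem, give (c). \hfill$\blacksquare$

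\end{document}
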